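\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\title{How many powers can a spatial RESET test use?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We find sharp limits on the number $p\to\infty$ of polynomial terms in the heteroskedasticity robust, Ramsey-type test of linearity of a spatial autoregression. We study the exactly identified test with one i.i.d.\ covariate and errors that have bounded densities and six moments. The network is row-normalized, with bounded degrees and distinct neighbourhoods, and a positive fraction of units have the minimal degree $d\geq2$. If the covariate density is bounded above and away from zero on a compact interval that supports it, the statistic is asymptotically standard normal when $p=o(n^{2/(2d+1)})$. If the covariate is Gaussian, this holds when $\limsup p/\log n\leq1/2$. For i.i.d.\ errors with any nonzero skewness both conditions are also necessary, over a range of $p$ that contains the thresholds and all $p=O(n^{1/3})$. With such errors, the choice $p=\lfloor n^{1/3}\rfloor$ rejects a correct linear model with probability tending to one as soon as $d\geq3$ or the covariate is Gaussian.

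\noindent\textit{Keywords:} Spatial autoregression, Specification testing, Polynomial sieve, Leverage, Self-normalization.

\noindent\textit{JEL Classification:} C12, C14, C31.
\end{abstract}

\section{Introduction}

Series methods offer a simple way to check the functional form of a model of social or spatial interaction. Gupta, Lee and Rossi (2024), henceforth GLR, adapt the RESET idea of Ramsey (1969) to the spatial autoregressive (SAR) model. They add $p$ nonlinear functions of the spatial lag, instrument these by the same functions of a lagged covariate, and form a heteroskedasticity robust Lagrange Multiplier (LM) statistic. Under moment and eigenvalue conditions on the instruments, their standardized statistic is asymptotically normal if $p^3/n\to0$. Their simulations use Hermite polynomials with $p=\lfloor n^{1/3}\rfloor$. Comola, Comunello and Gupta (2026) use the same basis, and recommend the same order of $p$, in a related test for spillovers.

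In this paper we ask how large $p$ can be when the basis is polynomial. The answer depends on the network. Consider the exactly identified test with a single i.i.d.\ covariate, on a bounded-degree network with distinct neighbourhoods in which a positive fraction of units have the minimal number $d\geq2$ of neighbours. Let the errors be i.i.d.\ with a bounded density, six moments and nonzero skewness. Under standard stability and identification conditions, and over a range of $p$ that includes the thresholds below and all $p=O(n^{1/3})$, we prove the following.
\begin{center}
\begin{tabular}{lll}
\hline
Covariate & Size is correct if and only if & Size tends to one if\\
\hline
Uniform, or comparable & $p/n^{2/(2d+1)}\to0$ & $p/n^{2/(2d+1)}\to\infty$\\
Gaussian & $\limsup p/\log n\leq1/2$ & $p/\log n\to\infty$\\
\hline
\end{tabular}
\end{center}
Sufficiency also holds under conditional heteroskedasticity. With a uniform covariate, the exponent $1/3$ can therefore be raised to $2/5$ on a circle, and no further. On a square lattice it must be lowered to $2/9$. With a Gaussian covariate no power of $n$ is admissible. These findings do not contradict the theorem of GLR. They imply that, beyond the thresholds, no polynomial basis satisfies its conditions on the instruments.

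The mechanism is as follows. Averaging over neighbours thins the tails of the lagged covariate, whereas polynomials have their finest resolution in the tails. A growing number of extreme observations is then fitted almost exactly. On these observations the robust weighting matrix is strongly dependent on the moments it weights, and skewness of either sign pushes the statistic upwards.

Existing theory for series specification tests, such as de Jong and Bierens (1994), Hong and White (1995), Donald, Imbens and Newey (2003), Gupta (2018) and Korolev (2026), gives sufficient conditions under which the weighting matrix is consistently estimated. That an estimated weighting matrix can cause bias is well known, see Altonji and Segal (1996). Boot and Ligtenberg (2025), following Efron (1969), treat a statistic of the same form with proportionally many moments by assuming symmetry. Chao et al.\ (2014) change the weighting matrix. We keep the statistic as it is and allow asymmetry. In numerical analysis, Cohen, Davenport and Leviatan (2013) and Xu and Zhang (2024) study the stability of randomly sampled polynomial least squares. For the density that a uniform covariate induces here, stability ends at about $p=n^{1/(2d)}$. Our threshold lies well beyond this point, so the proofs cannot rely on convergence of Gram matrices in norm. We are not aware of earlier necessary and sufficient conditions on the degree of a robust polynomial RESET test.

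Section 2 gives the setup and examples, and Section 3 the test statistic. Section 4 contains the results and Section 5 concludes. Proofs are in the appendix.

\section{Basic setup and examples}

Let $W$ be a nonrandom $n\times n$ weight matrix with rows $w_i'$ and zero diagonal. The model is
\begin{equation}
y_i=\lambda w_i'y+f(w_i'y)+\beta_1+\beta_2x_i+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
and the null hypothesis is $\mathcal H_0:f=0$. The parameter $\theta=(\lambda,\beta_1,\beta_2)'$ is fixed. Write $X=(\one,x)$, $\X=(Wy,X)$, $G=W(I-\lambda W)^{-1}$ and $s_i=w_i'x$. We use $C$ and $c$ for positive constants that do not depend on $n$, and $\asymp$ for equality up to such constants.

\begin{assumption}\label{a:W}
Unit $i$ has $d_i\leq C$ neighbours, each with weight $1/d_i$, and is a neighbour of at most $C$ units. No two units have the same set of neighbours. For a fixed $d\geq2$, all $d_i\geq d$ and at least $cn$ units have $d_i=d$.
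\end{assumption}

\begin{assumption}\label{a:x}
The $x_i$ are i.i.d.\ from a fixed law. Either it is supported on a compact interval, on which its density is bounded above and away from zero (the \emph{bounded case}), or it is normal (the \emph{Gaussian case}).
\end{assumption}

\begin{example}[\textit{Circle}]
The circulant design of GLR has $w_{i,i-1}=w_{i,i+1}=1/2$. Here $d=2$, and the threshold in the bounded case is $n^{2/5}$.
\end{example}

\begin{example}[\textit{Contiguity}]
On a square lattice with periodic boundary, rook contiguity has $d=4$ and queen contiguity has $d=8$. The thresholds in the bounded case are $n^{2/9}$ and $n^{2/17}$.
\end{example}

\begin{example}[\textit{Peer groups}]
Units form groups of size $d+1$ and respond to the mean of the other members. In the bounded case, groups of four already give a threshold below $n^{1/3}$, namely $n^{2/7}$.
\end{example}

\section{Test statistic}

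Let $\psi_j$ be any polynomial of degree $j+1$, $j=1,\ldots,p$. The regressor and instrument matrices $U$ and $Z$ have $m=p+3$ columns, with $i$-th rows
\begin{equation}\label{Z}
\big(\psi_1(w_i'y),\ldots,\psi_p(w_i'y),w_i'y,1,x_i\big)
\quad\text{and}\quad
\big(\psi_1(s_i),\ldots,\psi_p(s_i),s_i,1,x_i\big).
\end{equation}
Let $P_Z$ be the projection on the columns of $Z$, let $\hat\theta=(\X'P_Z\X)^{-1}\X'P_Zy$ be the 2SLS estimate under the null, and put $\hat\epsilon=y-\X\hat\theta$ and $\hat\Sigma=\diag(\hat\epsilon_i^2)$. The GLR statistic is
\[
\mathcal T=\frac{\hat\epsilon'P_ZU(U'P_Z\hat\Sigma P_ZU)^{-1}U'P_Z\hat\epsilon-p}{\sqrt{2p}},
\]
and the test rejects when $\mathcal T$ exceeds the $(1-\alpha)$ quantile of $N(0,1)$.

If $p=o(n)$, then $Z$ has full rank almost surely for large $n$. Indeed, we can pick $m$ units none of which neighbours another. Their lags are distinct, and are independent of their own covariates. Next, $\det Z'U$ is a polynomial in $y$ that is nonzero at $y=x$. Hence $Z'U$ is almost surely invertible when the errors have densities, and it cancels:
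\begin{equation}\label{stat}
\mathcal T=\frac{T(\hat\epsilon)-p}{\sqrt{2p}},\qquad T(e)=e'Z\{Z'\diag(e_i^2)Z\}^{-1}Z'e.
\end{equation}
In particular the choice of polynomial basis is immaterial. We shall use the representation
\begin{equation}\label{var}
T(e)=\max_{q\in\operatorname{col}(Z)}F_e(q),\qquad F_e(q)=\sum_{i=1}^n(2e_iq_i-e_i^2q_i^2),
\end{equation}
in which every summand is at most one. It also defines $T(e)$ when the matrix in (\ref{stat}) is singular.

\section{Asymptotic theory}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the maximum absolute row sum. Throughout, $p\to\infty$ as $n\to\infty$.

\begin{assumption}\label{a:eps}
Given $x$, the $\epsilon_i$ are independent with zero means, and their densities and sixth moments are bounded by $C$.
\end{assumption}

\begin{assumption}\label{a:id}
$\|(I-\lambda W)^{-1}\|_\infty+\|(I-\lambda W')^{-1}\|_\infty\leq C$ and $\|(n^{-1}\X'P_Z\X)^{-1}\|=O_p(1)$.
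\end{assumption}

\noindent Assumption \ref{a:eps} permits conditional heteroskedasticity and keeps the variances away from zero. Assumption \ref{a:id} concerns only the linear model. It holds in the three examples if $0\leq\lambda<1$ and $\beta_2\neq0$, because $\tr(W'G)\geq\tr(W'W)=n/d$ makes $Wx$ a strong instrument for $Wy$.

\subsection{Null distribution below the threshold}

Let $h_i=(P_Z)_{ii}$ be the leverages and put $B=\sum_ih_i^2$. Our first result holds for any basis. It allows some of the leverages to equal one.

\begin{theorem}\label{t:gen}
Let $Z$ be any $n\times m$ function of $x$ with full column rank, and define $\mathcal T$ by (\ref{stat}). Suppose that $\mathcal H_0$ and Assumptions \ref{a:W}--\ref{a:id} hold, $p=O(n^{1/2})$ and $B=o_p(n^{1/3})$. Then $T(\hat\epsilon)=T(\epsilon)+o_p(\sqrt p+B)$, and
\[
\mathcal T=\zeta_n+O_p(B/\sqrt p)\quad\text{for some }\zeta_n\overset{d}{\to}N(0,1).
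\]
\end{theorem}

For the polynomial instruments (\ref{Z}), $B$ is governed by
\begin{equation}\label{b}
b=\begin{cases}p\,(p/n)^{1/(2d-1)}&\text{in the bounded case},\\ p/\sqrt{\log n}&\text{in the Gaussian case}.\end{cases}
\end{equation}
The ratio $b/\sqrt p$ equals $(p^{2d+1}/n^2)^{1/(4d-2)}$ and $(p/\log n)^{1/2}$, respectively.

\begin{lemma}\label{l:B}
Let Assumptions \ref{a:W} and \ref{a:x} hold, $p=O(n^{1/2})$, and $Z$ be as in (\ref{Z}). Then $\E B=O(1+b)$. In the Gaussian case, $\E B=o(\sqrt p)$ if $\limsup p/\log n\leq1/2$.
\end{lemma}

\begin{theorem}\label{t:valid}
Let $\mathcal H_0$ and Assumptions \ref{a:W}--\ref{a:id} hold, with $Z$ as in (\ref{Z}). Then $\mathcal T\overset{d}{\to}N(0,1)$ if
\begin{equation}\label{sub}
\frac{p^{2d+1}}{n^2}\to0\ \text{ (bounded case)},\qquad \limsup\frac{p}{\log n}\leq\frac12\ \text{ (Gaussian case)}.
\end{equation}
\end{theorem}

\subsection{A lower bound above the threshold}

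\begin{assumption}\label{a:skew}
The $\epsilon_i$ are independent of $x$ and i.i.d.\ from a fixed law with $\E\epsilon_i^3\neq0$.
\end{assumption}

\noindent We now state the main result. Its condition $b=o(n^{1/3})$ reads $p=o(n^{(d+1)/(3d)})$ in the bounded case and $p=o(n^{1/3}\sqrt{\log n})$ in the Gaussian case. It covers the thresholds and all $p=O(n^{1/3})$, and implies $p=o(n^{1/2})$.

\begin{theorem}\label{t:lower}
Let $\mathcal H_0$ and Assumptions \ref{a:W}--\ref{a:skew} hold, with $Z$ as in (\ref{Z}) and $b=o(n^{1/3})$. Suppose that
\begin{equation}\label{super}
\liminf\frac{p^{2d+1}}{n^2}>0\ \text{ (bounded case)},\qquad \liminf\frac{p}{\log n}>\frac12\ \text{ (Gaussian case)}.
\end{equation}
Then there are $c>0$ and random variables $\zeta_n\overset{d}{\to}N(0,1)$ such that
\[
\Pb\left(\mathcal T\geq\zeta_n+c\,b/\sqrt p\right)\to1.
\]
\end{theorem}

\begin{corollary}\label{c:iff}
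Let $\mathcal H_0$ and Assumptions \ref{a:W}--\ref{a:skew} hold, with $Z$ as in (\ref{Z}), $b=o(n^{1/3})$ and $\alpha\in(0,1)$. The rejection probability tends to $\alpha$ if and only if (\ref{sub}) holds. If $b/\sqrt p\to\infty$, then $\mathcal T$ has exact order $b/\sqrt p$ in probability, and the rejection probability tends to one.
\end{corollary}

\noindent The corollary also holds for standardized $\chi^2_p$ critical values, as these converge to the normal ones. At $p=\lfloor n^{1/3}\rfloor$ the statistic diverges at rate $n^{(2d-5)/(12d-6)}$ in the bounded case with $d\geq3$, and at rate $n^{1/6}/\sqrt{\log n}$ in the Gaussian case.

To prove Theorem \ref{t:lower} we separate the $O(b)$ most extreme lags from the others, which supply $\zeta_n$. The extreme observations have high leverage, so we avoid expanding their contribution. Instead we add a few independent artificial observations, as in the sprinkling arguments of random graph theory. By (\ref{var}), each can raise the statistic by at most one. Pairs of artificial observations are representative of all extreme pairs, and their expected interaction is a sum of squares, which skewness keeps away from zero.

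\subsection{Discussion}

Assumptions 5 and 6 of GLR require instruments with uniformly bounded fourth moments, weak dependence and a well conditioned second moment matrix. When $p^2/n\to0$ these give $B\leq\|(Z'Z)^{-1}\|^2\sum_i\|z_i\|^4=O_p(p^2/n)$, where $z_i'$ is the $i$-th row of $Z$. Theorem \ref{t:gen} would then give normality. In the setting of Theorem \ref{t:lower}, therefore, these requirements fail for every polynomial basis. The effect cannot be seen in simulations with normal or Student errors, since symmetry gives $\E T(\epsilon)=m$ exactly.

Theorem \ref{t:gen} also suggests a way to restore size. Replace the instruments $\psi_j(s_i)$ by $\cos\{j\pi(\operatorname{rank}(s_i)-1/2)/n\}$, $j=1,\ldots,p$, and use (\ref{stat}). These columns are orthogonal, with entries bounded by one and squared norm $n/2$, so $B=O(1+p^2/n)$. Under Assumptions \ref{a:W}--\ref{a:id} and full rank of $Z$, the null limit is then standard normal for all $p=O(n^{1/2})$ in both cases.

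Finally, our proofs apply unchanged if $\lambda=0$ is imposed and $\X$ is replaced by $X$. The same thresholds therefore hold for the covariate spillover test of Comola, Comunello and Gupta (2026), when it is run by least squares with a polynomial basis, singleton clusters, and $x$ as the only covariate and peer attribute.

\section{Conclusion}

In the designs studied here, the number of powers that a robust spatial RESET test can use is set by the tails of the lagged covariate. For a bounded covariate this means that it is set by the least connected units that form a positive fraction of the network. Our results are asymptotic and do not quantify the distortion at a given sample size. They do not cover growing degrees, several covariates or overidentified versions of the test. The simulations of GLR have the last two features, and extending the lower bound to that design is left open.

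\appendix
\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}\setcounter{lemma}{0}
\renewcommand{\thetheorem}{A\arabic{theorem}}\setcounter{theorem}{0}

Inequalities between symmetric matrices are in the positive semidefinite order, and $\bar a=\min(a,1)$. We use the following known facts.
\begin{itemize}
\item[(F1)] Let $H$ be symmetric with zero diagonal and $\|H\|/\|H\|_F\to0$. If the $\epsilon_i$ are independent with mean zero, variance one and bounded fourth moments, then $\epsilon'H\epsilon/(\sqrt2\|H\|_F)\overset d\to N(0,1)$ (de Jong, 1987).
\item[(F2)] The Hermite polynomials $\mathrm{He}_j$, orthonormal for $N(0,1)$, satisfy $|\mathrm{He}_j(s)|\leq Ce^{s^2/4}$ (Indritz, 1961) and $\|\mathrm{He}_j\|_{L^r}\leq(r-1)^{j/2}$ for $r\geq2$ (Janson, 1997, Chapter 5).
\item[(F3)] For fixed $\gamma\geq0$ and $1-s^2\geq N^{-2}$, the supremum of $q(s)^2/\int_{-1}^1q(t)^2(1-t^2)^\gamma dt$ over polynomials of degree at most $N$ is $\asymp N(1-s^2)^{-\gamma-1/2}$ (Nevai, 1979, Section 6.3).
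\item[(F4)] An even $2\pi$-periodic function whose $j$-th derivative is bounded by $A$ is uniformly within $C_jAN^{-j}$ of a polynomial of degree $N$ in the cosine (Jackson's theorem; DeVore and Lorentz, 1993, Chapter 7).
\item[(F5)] For a Poisson process $\mathcal P$ with finite intensity $\nu$, $\E\sum_{x\in\mathcal P}g(x,\mathcal P)=\E\int g(x,\mathcal P\cup\{x\})\nu(dx)$, and likewise for ordered pairs of distinct points (Mecke's formula). Also $\operatorname{var}g(\mathcal P)\leq\E\int\{g(\mathcal P\cup\{x\})-g(\mathcal P)\}^2\nu(dx)$ (Last and Penrose, 2017, Chapters 4 and 18).
\item[(F6)] Let $H$ be symmetric $N\times N$ with zero diagonal and $\|H\|\leq1$, and let the $\ell_i$ be independent, uniformly bounded and of mean one. Then $\Pb(|\ell'H\ell-\one'H\one|>t)\leq4\exp\{-c\min(t^2/N,t)\}$, by the Hoeffding and Hanson--Wright inequalities (Rudelson and Vershynin, 2013).
\item[(F7)] A family of $N$ real polynomials of degree at most $D\geq1$ in $j$ variables has at most $(CDN)^j$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Pollack and Roy, 1993).
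\end{itemize}

\begin{lemma}\label{l:quad}
Let the $\epsilon_i$ be independent with mean zero, variance one and bounded sixth moments. For nonrandom $0\leq H\leq I$ put $Q_H=\sum_{i\neq j}H_{ij}\epsilon_i\epsilon_j$ and $B_H=\sum_iH_{ii}^2$. Then
\[
\E\Big|\epsilon'H\epsilon-\sum_i(\epsilon_i^2-1)(H\epsilon)_i^2-\tr H-Q_H\Big|\leq C(1+B_H).
\]
\end{lemma}

\begin{proof}
With $t_i=\sum_{j\neq i}H_{ij}\epsilon_j$, the variable in question is
\[
-\sum_iH_{ii}^2\epsilon_i^2(\epsilon_i^2-1)+\sum_iH_{ii}(\epsilon_i^2-1)-2\sum_iH_{ii}(\epsilon_i^3-\epsilon_i)t_i-\sum_i(\epsilon_i^2-1)t_i^2.
\]
The first sum has absolute mean at most $CB_H$. In the others, centre $\epsilon_i^3$ and the squares $\epsilon_j^2$ that occur in $t_i^2$. This gives a fixed number of multilinear forms in centred variables with distinct indices. The squared coefficients of each form sum to at most $CB_H$, because $\sum_jH_{ij}^2\leq H_{ii}\leq1$ and the off-diagonal part of $H$ has norm at most one. Their variances are thus at most $CB_H$.
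\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gen}]
Condition on $x$ and let $\sigma_i^2$ be the variance of $\epsilon_i$. Keeping $\hat\theta$ as it is, divide $\epsilon_i$, $\hat\epsilon_i$ and the $i$-th row of $\X$ by $\sigma_i$, and multiply $z_i$ by $\sigma_i$. This preserves $T(\epsilon)$ and $T(\hat\epsilon)$, and changes each leverage by a bounded factor. We may therefore take unit variances and $Z'Z=I$. Put
\begin{gather*}
P=ZZ',\quad D=\diag(\epsilon_i),\quad A=Z'D^2Z,\quad \Pi=DZA^{-1}Z'D,\quad q^*=P\epsilon,\\
\mathcal G=T(\epsilon)-F_\epsilon(q^*),\quad B_1=1+B.
\end{gather*}
For $q\in\operatorname{col}(Z)$ we have $T(\epsilon)-F_\epsilon(q)=\|\Pi\one-Dq\|^2$. By Lemma \ref{l:quad},
\begin{equation}\label{Fq}
\E|F_\epsilon(q^*)-m-Q_P|\leq CB_1.
\end{equation}

\textit{Step 1: weighted leverages.} Let $e_i=\Pi_{ii}^{1/2}-|\epsilon_i|h_i^{1/2}\leq1$. Comparing the row norms of $DZA^{-1/2}$ and $DZ$ gives
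\[
\sum_ie_i^2\leq\|DZ(A^{-1/2}-I)\|_F^2=\|I-A^{1/2}\|_F^2\leq\|A-I\|_F^2.
\]
The last term has mean $\sum_ih_i^2\operatorname{var}(\epsilon_i^2)\leq CB$. Since $\Pi_{ii}^2\leq8\epsilon_i^4h_i^2+8e_i^2$, also $\E\sum_i\Pi_{ii}^2\leq CB$.

Let $A_{-i}=A-\epsilon_i^2z_iz_i'$ and $a_i=z_i'A_{-i}^{-1}z_i$, with $a_i=\infty$ if $h_i=1$. Let $\E_i$ denote expectation over $\epsilon_i$ only. Then $\Pi_{ii}=\epsilon_i^2a_i/(1+\epsilon_i^2a_i)$, so $\E_i\Pi_{ii}\asymp\bar a_i$, and
\begin{equation}\label{abar}
\E\sum_i\bar a_i\leq Cp,\qquad\E\sum_i\bar a_i^2\leq CB.
\end{equation}

\textit{Step 2: $\E\mathcal G\leq CB_1$.} Put $g_i=\epsilon_i(1-\Pi_{ii})=\epsilon_i/(1+\epsilon_i^2a_i)$, $t_i=\sum_{j\neq i}P_{ij}\epsilon_j$ and $\hat t_i=z_i'A_{-i}^{-1}\sum_{j\neq i}\epsilon_jz_j$. If $h_i=1$ then $g_i=t_i=0$, and we set $\hat t_i=0$. By the Sherman--Morrison formula, $(\Pi\one)_i=\Pi_{ii}+g_i\hat t_i$. Hence
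\[
T(\epsilon)-m=\sum_ig_it_i+\sum_ig_i(\hat t_i-t_i).
\]
As $t_i$ is centred and independent of $\epsilon_i$, with $\E t_i^4\leq Ch_i^2$, Step 1 gives
\begin{align*}
\Big|\E\sum_ig_it_i\Big|&=\Big|\E\sum_i\epsilon_it_i(\Pi_{ii}-h_i\epsilon_i^2)\Big|\\
&\leq\Big(\E\sum_ie_i^2\Big)^{1/2}\Big(2\E\sum_i\epsilon_i^2t_i^2(\Pi_{ii}+h_i\epsilon_i^2)\Big)^{1/2}\leq CB.
\end{align*}
For the second sum, the identity
\[
g_i(\hat t_i-t_i)=(\Pi\one-Dq^*)_i-\Pi_{ii}+h_i\epsilon_i^2+\epsilon_i\Pi_{ii}t_i
\]
shows that $\E\sum_ig_i^2(\hat t_i-t_i)^2\leq C(\E\mathcal G+B)$. Moreover $|\E_ig_i|\leq C\bar a_i(\E_ig_i^2)^{1/2}$. This is trivial if $a_i>1$, and otherwise follows from $|\E_ig_i|\leq a_i\E|\epsilon_i|^3$ and $\E_ig_i^2\geq c$. Since $\hat t_i-t_i$ does not involve $\epsilon_i$, the Cauchy--Schwarz inequality and (\ref{abar}) bound the mean of the second sum by $C\{B(\E\mathcal G+B)\}^{1/2}$. By (\ref{Fq}),
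\[
\E\mathcal G\leq CB_1+C\{B(\E\mathcal G+B)\}^{1/2}.
\]
As $\E\mathcal G$ is finite, $\E\mathcal G\leq CB_1$. Thus $T(\epsilon)=m+Q_P+O_p(B_1)$.

\textit{Step 3: residuals.} Under the null $Wy=GX\beta+G\epsilon$, where $G$ has bounded row and column sums. Hence $\X'H\epsilon=O_p(\sqrt n+p)=O_p(\sqrt n)$ for any $x$-measurable $H$ of rank at most $m$ and bounded norm. So $\hat\theta-\theta=O_p(n^{-1/2})$. The entries of $\X$ have bounded sixth moments, so $\delta=\epsilon-\hat\epsilon=\X(\hat\theta-\theta)$ satisfies
\begin{equation}\label{delta}
\max_i|\delta_i|=O_p(n^{-1/3}),\qquad\delta'q^*=O_p(1),\qquad\sum_i\frac{\delta_i^2}{\epsilon_i^2+t^2}=O_p(1/t),
\end{equation}
where $t=p^{-1/3}$. For the last bound, split off the term in $\epsilon_i$ from the $i$-th row of $\X$ and use $\E(\epsilon_i^2+t^2)^{-1}\leq C/t$.

Since $a_i$ is independent of $\epsilon_i$, (\ref{abar}) and the density bound give, for any $r>0$,
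\[
\E\min\Big(1,r^{-2}\sum_{a_i>1}\epsilon_i^{-2}\Big)\leq CB/r,\qquad\E\sum_{a_i\leq1,\,|\epsilon_i|\leq t}a_i\leq Ctp.
\]
In particular $\sum_{a_i>1}\epsilon_i^{-2}=O_p(B_1^2)$. Every $v\in\operatorname{col}(Z)$ has $v_i^2\leq\min(a_i,\epsilon_i^{-2})\|Dv\|^2$, so $\|v\|^2\leq O_p(p+B_1^2)\|Dv\|^2$. With $D_\delta=\diag(\delta_i)$ we obtain, uniformly in $v$,
\[
\|D_\delta v\|\leq o_p(1)\|Dv\|,\qquad\|D_\delta q^*\|=o_p(1),\qquad\|Dq^*\|=O_p(\sqrt p).
\]
Split $\delta'v$ into the terms with $|\epsilon_i|>t$, the remaining terms with $a_i\leq1$, and the rest. The Cauchy--Schwarz inequality and (\ref{delta}) give
\[
|\delta'v|\leq O_p(t^{-1/2}+t\sqrt p+n^{-1/3}B_1)\|Dv\|=O_p(p^{1/6})\|Dv\|.
\]
For $q=q^*+v$,
\begin{align*}
F_{\hat\epsilon}(q)-F_\epsilon(q)={}&-2\delta'q-\|D_\delta q\|^2\\
&+2(Dq^*)'D_\delta q^*+4(Dv)'D_\delta q^*+2(Dv)'D_\delta v,
\end{align*}
which is uniformly $o_p(\sqrt p)+o_p(1)\|Dv\|^2$. As $\|Dv\|^2\leq2\mathcal G+2\{T(\epsilon)-F_\epsilon(q)\}$, maximizing over $q$ gives $T(\hat\epsilon)=T(\epsilon)+o_p(\sqrt p+B)$.

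Finally, $Q_P$ has variance $2(m-\sum_iP_{ii}^2)$. On the event $B\leq p^{3/4}$, (F1) applies conditionally to $Q_P/\sqrt{2p}$. Off this event $B/\sqrt p\geq p^{1/4}$, so the remainder absorbs any tight term and $\zeta_n$ may be any standard normal variable independent of $x$.
\end{proof}

\subsection*{Polynomials near the edge of the sample}

An affine change of $x$ does not alter $\operatorname{col}(Z)$. We take the support to be $[-1,1]$ in the bounded case, and $x_i\sim N(0,d)$ in the Gaussian case. Let $\mu$ be the average of the laws of the $s_i$. By Assumption \ref{a:W} its density satisfies $\mu'(s)\asymp(1-s^2)^{d-1}$ or $\mu'(s)\asymp e^{-s^2/2}$, and the density of each $s_i$ is at most $C\mu'$. Write $i\sim j$ if distinct units $i$ and $j$ share a neighbour. This graph has bounded degree, and $s_i$ is independent of the family $\{s_j:j\neq i,\ j\not\sim i\}$.

We measure depth into the sample by a coordinate $u(s)$, with a scale $\omega$ and a profile $\rho$:
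\[
\begin{array}{llll}
\text{bounded case:}&u=(1-s^2)/\omega,&\omega=(p/n)^{2/(2d-1)},&\rho(u)=u^{d-1};\\[2pt]
\text{Gaussian case:}&u=\log(n/p)-s^2/2,&\omega=2,&\rho(u)=e^u.
\end{array}
\]
Let $\mathcal J_L=\{s:u(s)\geq L\}=[-R_L,R_L]$. For fixed $L$, $p=O(n^{1/2})$ and large $n$,
\begin{equation}\label{scal}
n\mu'(s)\asymp\frac{p}{\sqrt\omega}\,\rho(u),\qquad R_L^2-s^2=\omega(u-L),\qquad b\asymp\frac{p\sqrt\omega}{R_L},
\end{equation}
with constants free of $L$. Let $z_L(s)$ be a basis of the polynomials of degree at most $p+1$ that is orthonormal for $n\mu$ restricted to $\mathcal J_L$. Put
\begin{gather*}
K_L(s)=\|z_L(s)\|^2=\sup_{\deg q\leq p+1}\frac{q(s)^2}{n\int_{\mathcal J_L}q^2d\mu},\\
N_L=n\mu(\mathcal J_L^c),\qquad\Delta_L=n\int_{\mathcal J_L}\min(K_L,K_L^2)\,d\mu.
\end{gather*}
Direct integration gives $\limsup N_L/b\leq CL^d$ for $L>0$ in the bounded case, and $\limsup N_L/b\leq Ce^L$ for real $L$ in the Gaussian case.

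\begin{lemma}\label{l:upper}
Let $p=O(n^{1/2})$, and in the Gaussian case let $p\geq c\log n$.
\begin{itemize}
\item[(i)] For $L\geq1$, $\limsup_n\Delta_L/b$ is finite, and it tends to zero as $L\to\infty$.
\item[(ii)] In the Gaussian case with $p/\log n\to1/2$, $\Delta_L=o(b)$ for every real $L$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On $\mathcal J_L$, $\mu'$ is within constant factors of a polynomial $\tilde\mu$ of degree $O(p)$. In the Gaussian case take a Taylor polynomial of degree $C\log n$. With $s=R_L\cos\varphi$, the function $q(s)^2\tilde\mu(s)\sin\varphi$ is a trigonometric polynomial of degree $O(p)$. Its supremum is therefore at most $Cp$ times its $L^1$ norm. By (\ref{scal}),
\begin{equation}\label{Kup}
K_L(s)\leq\frac{Cp}{n\mu'(s)(R_L^2-s^2)^{1/2}}\leq\frac{C}{\rho(u)\sqrt{u-L}}.
\end{equation}
The region $|s|\leq R_L/2$ contributes at most $Cb/\rho\{u(R_L/2)\}=o(b)$ to $\Delta_L$. On the rest, $n\mu(ds)\asymp b\rho(u)du$. Hence
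\begin{equation}\label{Dint}
\limsup_n\Delta_L/b\leq C\int_0^\infty\min\Big\{\frac1{\sqrt t},\frac1{t\rho(L+t)}\Big\}dt.
\end{equation}
As $d\geq2$, the claim follows by dominated convergence.

(ii) Write $R=R_L$, so that $R^2=4p+o(p)$. For $q$ of degree at most $p+1$, the function
\[
\Psi(w)=w^{2p+2}(1-w^2)\,q\{R(w+w^{-1})/2\}^2\exp\{-R^2(1+w^2)/4\}
\]
is entire, and $|\Psi(e^{i\varphi})|=2|\sin\varphi|\,q(s)^2e^{-s^2/2}$. For $w=e^{t+i\vartheta}$ with $t>0$,
\begin{align*}
|\Psi(w)|&=|\Psi(1/w)|\exp\{(4p+6)t-\tfrac12R^2\sinh(2t)\cos2\vartheta\}\\
&\leq|\Psi(1/w)|\exp\{(4p+6-R^2)t+R^2\sinh(2t)\sin^2\vartheta\}.
\end{align*}
Fix $\eta>0$ and put $\Omega=p(\eta+\sin^2\varphi)$. On the part of the disc $|w-e^{i\varphi}|\leq1/\Omega$ outside the unit circle, the last exponential is bounded for large $n$ by a constant free of $\eta$. Apply the mean value inequality on this disc, and recall that circular means of $|\Psi|$ increase with the radius. This gives $|\Psi(e^{i\varphi})|\leq C\Omega\int_0^{2\pi}|\Psi(e^{i\vartheta})|d\vartheta$. So (\ref{Kup}) improves by the factor $C(\eta+\sin^2\varphi)=C\{\eta+2(u-L)/R^2\}$. Repeat the derivation of (\ref{Dint}) with this factor, let $n\to\infty$ and then $\eta\to0$, and use dominated convergence.
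\end{proof}

\begin{lemma}\label{l:gram}
Let $r(A)$ be the number of eigenvalues of a symmetric matrix $A$ below $1/2$. If $A\geq A^0$, then $r(A)\leq4\|A^0-I\|_F^2$. If $A\geq\sum_i\xi_i\xi_i'$ is invertible, then
\[
\sum_i(\xi_i'A^{-1}\xi_i)^2\leq8\sum_i\min(1,\|\xi_i\|^4)+2r(A).
\]
\end{lemma}

\begin{proof}
The first claim follows from $r(A)\leq r(A^0)$. For the second, split $A^{-1}$ by its spectral decomposition. The eigenvalues of $A$ that are at least $1/2$ contribute at most $\min(1,2\|\xi_i\|^2)$ to $\xi_i'A^{-1}\xi_i$. The others contribute numbers in $[0,1]$ whose sum over $i$ is at most $r(A)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:B}]
Let $A^0$ be the sum of $z_L(s_j)z_L(s_j)'$ over those $j$ with $s_j\in\mathcal J_L$ and $K_L(s_j)\leq1$. Local dependence gives $\E\|A^0-\E A^0\|_F^2\leq Cn\int_{\mathcal J_L}K_L^21(K_L\leq1)d\mu$. Also $0\leq I-\E A^0\leq I$, with trace $n\int_{\mathcal J_L}K_L1(K_L>1)d\mu$. Thus
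\begin{equation}\label{A0}
\E\|A^0-I\|_F^2\leq C\Delta_L.
\end{equation}
Apply Lemma \ref{l:gram} with $\xi_i=z_L(s_i)$ and $A=\sum_i\xi_i\xi_i'$. The extra column $x$ raises the leverages by amounts that sum to one. Hence $\E B\leq C(1+N_L+\Delta_L)$. Taking $L=1$ proves the first claim in the bounded case.

In the Gaussian case, pass to a subsequence on which $p/\log n$ has a limit in $[0,\infty]$. If it exceeds $1/2$, take $L=1$. If it equals $1/2$, use Lemma \ref{l:upper}(ii) and let $L\to-\infty$, which gives $\E B=o(b)=o(\sqrt p)$. If it is below $1/2$, use the same bound with $\mathcal J_{-\infty}=\mathbb R$. Then $K_{-\infty}\leq Cn^{-1}\sum_{j\leq p+1}\mathrm{He}_j^2$, and (F2) gives, for small $\eta>0$,
\[
\Delta_{-\infty}\leq n\int K_{-\infty}^{1+\eta}d\mu\leq Cp^2\exp[\eta\{2(1+\eta)(p+1)-\log n\}]\to0.
\]
So $\E B=O(1)$ in this case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:valid}]
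By (\ref{sub}) and Lemma \ref{l:B}, $p=o(n^{1/2})$ and $B=o_p(\sqrt p)$. Apply Theorem \ref{t:gen}.
\end{proof}

\subsection*{The lower bound}

From now on the conditions of Theorem \ref{t:lower} hold, and $\E\epsilon_i^2=1$ without loss of generality. Thus $c\sqrt p\leq b=o(p)$. Put $\kappa=p^{10}$. Let $u_-=0$ in the bounded case and $u_-=-2\log b$ in the Gaussian case. With probability tending to one, no lag has $u(s_i)<u_-$. For a fixed $L\geq1$ define the edge $\mathcal E=\{s:u_-\leq u(s)<L\}$. Terms written as $o(\cdot)$ or $O(\cdot)$ may depend on $L$ and on the constants $L_0$ and $\tau$ introduced below.

\begin{lemma}\label{l:poly}
Fix $L_0>2$ and $L>L_0+1$. For large $n$, with $c$ and $C$ free of $L_0$ and $L$:
\begin{itemize}
\item[(i)] $K_1(s)\geq c/\{\rho(u)\sqrt u\}$ when $2\leq u\leq L_0$;
\item[(ii)] there is a polynomial $q$ of degree at most $p$ such that $\kappa n\int_{\mathcal J_L}q^2d\mu\to0$ and, uniformly on $\mathcal E$,
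\[
c\,1(2\leq u\leq L_0)-o(1)\leq q\leq C\,1(1\leq u\leq L_0+1)+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $R=R_{u_-}$. In the bounded case put $\chi=1$ and $\eta=1/2$. In the Gaussian case, (\ref{super}) gives a fixed $\eta>0$ with $R^2/4\leq(1-2\eta)p$. We first construct a polynomial $\chi$ of degree at most $(1-\eta)p$ with $\chi\asymp e^{-u/2}$ on $[-R,R]$. The Hermite generating function gives
\[
e^{-(s-t)^2/4}=\sum_{j\geq0}\frac{e^{-t^2/8}(t/2)^j}{\sqrt{j!}}\,\mathrm{He}_j(s)e^{-s^2/4}.
\]
The squared coefficients are Poisson probabilities with mean $t^2/4$. For $|t|\leq R$ and $j>(1-\eta)p$ they are at most $e^{-cj}$. By (F2), dropping these terms causes a uniform error $O(e^{-cp})$. Now integrate over $|t|\leq R$. The left side becomes $\asymp1$ for $|s|\leq R$, so the resulting polynomial is $\asymp e^{s^2/4}$. A constant multiple of it is $\chi$.

(i) In the bounded case, $K_1\geq K_0\asymp u^{-(d-1/2)}$ by (F3) with $\gamma=d-1$. In the Gaussian case, $n\chi^2\mu'\asymp p$ on $\mathcal J_1$. Restrict the supremum defining $K_1$ to polynomials $\chi q_0$ with $\deg q_0\leq\eta p$. Then (F3) with $\gamma=0$ gives $K_1(s)\geq ce^{-u}(R_1^2-s^2)^{-1/2}$.

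(ii) Take a smooth $\phi$ with $1_{[2,L_0]}\leq\phi\leq1_{[1,L_0+1]}$. Let $\Phi(u)=\phi(u)$ in the bounded case and $\Phi(u)=\phi(u)e^{u/2}$ in the Gaussian case. With $s=R\cos\varphi$ we have $u=u_-+(R^2/\omega)\sin^2\varphi$ and $R/\sqrt\omega\asymp p/b$. On the support of $\Phi$, $(p/b)|\sin\varphi|=O(\sqrt{\log p})$. The $j$-th derivative of $\Phi(u)$ in $\varphi$ is therefore $O\{(p\sqrt{\log p}/b)^j\}$.

By (F4) and $b\geq c\sqrt p$, the best uniform approximation $q_0$ to $\Phi\{u(s)\}$ on $[-R,R]$ of degree at most $\eta p$ has error $O(p^{-j})$ for every $j$. Take $q=\chi q_0$. The claims follow because $\phi$ vanishes on $\mathcal J_L$, while $\sup_{[-R,R]}\chi$ and $n\int_{\mathcal J_L}\chi^2d\mu$ are bounded by a fixed power of $p$.
\end{proof}

A \emph{point} is a pair $(s,\epsilon)$, with associated vector $\xi=\epsilon z_L(s)$. For a finite set $\mathcal Y$ of points define
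\begin{gather*}
S_{\mathcal Y}=\sum_{i\in\mathcal Y}\xi_i,\qquad A_{\mathcal Y}=\sum_{i\in\mathcal Y}\xi_i\xi_i',\qquad\Pi^{\mathcal Y}_{ij}=\xi_i'(\kappa I+A_{\mathcal Y})^{-1}\xi_j,\\
\df_t(\mathcal Y)=\tr\{A_{\mathcal Y}(tI+A_{\mathcal Y})^{-1}\},\qquad\off(\mathcal Y)=\sum_{i\neq j}\Pi^{\mathcal Y}_{ij}.
\end{gather*}
As in (\ref{var}),
\begin{equation}\label{ridge}
\df_\kappa(\mathcal Y)+\off(\mathcal Y)=\max_v\Big[\sum_{i\in\mathcal Y}\{2\xi_i'v-(\xi_i'v)^2\}-\kappa\|v\|^2\Big].
\end{equation}
Adding one point increases $A_{\mathcal Y}$ and raises the maximum by at most one. We deduce the following, for any positive value of $\kappa$.
\begin{itemize}
\item[(M)] Adding one point lowers each existing $\Pi_{ii}^{\mathcal Y}$, by at most one in total. It raises $\df_\kappa$ by an amount in $[0,1]$, and raises $\off$ by at most one.
\end{itemize}

The next lemma shows that even a very large penalty $\kappa$ costs few degrees of freedom. Its proof is a simple instance of the rational function method for singular value decay, see Beckermann and Townsend (2017).

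\begin{lemma}\label{l:plunge}
If all points of $\mathcal Y$ have $s_i\in\mathcal E$, then
\[
0\leq\df_{1/2}(\mathcal Y)-\df_\kappa(\mathcal Y)\leq\#\{i:u(s_i)>L-b^{-1/2}\}+O(\sqrt b\log^2p),
\]
uniformly in $\mathcal Y$. The right side has mean $o(b)$ if the lags in $\mathcal Y$ have intensity at most $2n\mu$.
\end{lemma}

\begin{proof}
By (M) we may delete the points counted in the first term. Let $\Theta(s)=\{u(s)-u_-+1\}^r$, a polynomial of degree $2r$. For a suitable $r=O(\sqrt b\log^2p)$, the minimum of $\Theta^2$ on $\mathcal J_L$ is at least $p^{13}$ times its maximum over the remaining points.

The eigenvalues $\Lambda_1\geq\Lambda_2\geq\cdots$ of $A_{\mathcal Y}$ belong to the Rayleigh quotient $\sum_i\epsilon_i^2q(s_i)^2/(n\int_{\mathcal J_L}q^2d\mu)$. The span of the first $j+2r$ eigenvectors contains a $j$-dimensional space of multiples of $\Theta$. Dividing these by $\Theta$ multiplies the quotient by at least $p^{13}$. Hence $\Lambda_j\geq p^{13}\Lambda_{j+2r}$, and at most $2r$ eigenvalues lie in $[p^{-1},p^{11}]$. Each of the others contributes $O(1/p)$ to the difference. The last claim follows from (\ref{scal}).
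\end{proof}

Let $\mathcal I$ be the set of sample points $(s_i,\epsilon_i)$ with $s_i\in\mathcal E$. Let $\nu$ be the product of $n\mu$ restricted to $\mathcal E$ and the law of $\epsilon_i$. The next lemma is a coupling version of the Poisson approximation of Arratia, Goldstein and Gordon (1989).

\begin{lemma}\label{l:pois}
On an enlarged probability space there is a Poisson process $\mathcal P$ with intensity $\nu$ such that $\E|\mathcal I\triangle\mathcal P|=O(bn^{-2\eta})$ for some $\eta>0$.
\end{lemma}

\begin{proof}
Let $Y_i=(s_i,\epsilon_i)$ if $s_i\in\mathcal E$, and $Y_i=\emptyset$ otherwise. Put $\pi_i=\Pb(s_i\in\mathcal E)=O(b/n)$ and $\pi_{ij}=\Pb(s_i,s_j\in\mathcal E)$. Let $\tilde Y_i$ be a copy of $Y_i$ independent of the sample, and let $g$ take values in $[0,1]$. We compare $\E g(Y_i,Y_{<i})$ with $\E g(\tilde Y_i,Y_{<i})$. Subtract $g(\emptyset,Y_{<i})$ inside both expectations, and then set $Y_j=\emptyset$ for all $j\sim i$. The second operation changes them by at most $2\sum_{j\sim i}\pi_{ij}$ and $2\sum_{j\sim i}\pi_i\pi_j$, and makes them equal.

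The sum of these two quantities therefore bounds the mean total variation distance between the law of $Y_i$ given $Y_{<i}$ and its marginal law. Successive maximal couplings produce independent variables with these marginals. Each can be coupled to a Poisson process with mean discrepancy $O(\pi_i^2)$. Their union $\mathcal P$ satisfies $\E|\mathcal I\triangle\mathcal P|=O(b^2/n+\sum_{i\sim j}\pi_{ij})$.

In the bounded case, $s_i,s_j\in\mathcal E$ forces at least $d+1$ covariates to lie within $O(\omega)$ of $\pm1$, because the neighbourhoods differ. So $\sum_{i\sim j}\pi_{ij}=O(n\omega^{d+1})=O(b\omega)$. In the Gaussian case, distinct neighbourhoods of bounded size give $\operatorname{var}(s_i\mp s_j)\geq c$, and so $\operatorname{var}(s_i\pm s_j)\leq4-c$. As $s_i,s_j\in\mathcal E$ forces $|s_i\pm s_j|>2R_L$ for one of the signs, $\sum_{i\sim j}\pi_{ij}=O\{p(p/n)^{c}\}$. Since $p=O(n^{1/2})$, the claim follows.
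\end{proof}

\begin{theorem}\label{t:edge}
There is $c_0>0$ such that $\Pb\{\off(\mathcal I)\geq c_0b\}\to1$ for every sufficiently large fixed $L$.
\end{theorem}

\begin{proof}
Take $\mathcal P$ and $\eta$ from Lemma \ref{l:pois}, and put $\mathcal C=\mathcal I\setminus\mathcal P$ and $j_n=\lfloor bn^{-\eta}\rfloor$. We work on the event $|\mathcal I\triangle\mathcal P|\leq j_n$, whose probability tends to one. For fixed $\tau\in(0,1]$, let $\mathcal S$ be a Poisson process with intensity $\tau\nu$, independent of everything else. Write $\E_{\mathcal S}$ for expectation over $\mathcal S$ only, and $\mathcal Y=\mathcal P\cup\mathcal C\cup\mathcal S$. By (M),
\begin{equation}\label{ghost}
\off(\mathcal I)\geq\E_{\mathcal S}\off(\mathcal Y)-j_n-\tau N_L.
\end{equation}

\textit{Step 1: the added points are representative.} Let $N=|\mathcal P\cup\mathcal S|$. Let $\Pi^\circ$ be the block of $\Pi^{\mathcal Y}$ indexed by $\mathcal P\cup\mathcal S$, with its diagonal set to zero. The off-diagonal part of $\Pi^{\mathcal Y}$ has norm at most one, so
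\[
|\off(\mathcal Y)-\one'\Pi^\circ\one|\leq2\{j_n(N+j_n)\}^{1/2}.
\]
Put $\ell_i=(1+\tau)/\tau$ on $\mathcal S$ and $\ell_i=0$ on $\mathcal P$. Given the union $\mathcal P\cup\mathcal S$, the $\ell_i$ are i.i.d.\ with mean one.

Since $\mathcal C$ may depend on $\ell$, we need a bound that is uniform over all sets $\mathcal C$ of at most $j_n$ points. Pad $\mathcal C$ with points having $\epsilon=0$. The entries of $\Pi^\circ$ are then rational functions of $2j_n$ real variables, of degree $O(p^2)$, with positive denominator $\det(\kappa I+A_{\mathcal Y})$. Apply (F7) to the numerators of $\Pi^\circ_{ij}-l/N^2$ for integers $|l|\leq N^2$, and choose one matrix for each sign pattern. This gives at most $(Cp^2N^4)^{2j_n}$ matrices, such that every possible $\Pi^\circ$ is entrywise within $N^{-2}$ of one of them. The approximation changes $\ell'\Pi^\circ\ell-\one'\Pi^\circ\one$ by $O(1)$. With $\mathcal L=(1+j_n)\log(p+N)$, (F6) and a union bound give
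\[
\E\sup_{\mathcal C}|\ell'\Pi^\circ\ell-\one'\Pi^\circ\one|=O\big[\E\{(N\mathcal L)^{1/2}+\mathcal L\}\big]=o(b).
\]
Consequently
\begin{equation}\label{rep}
\E_{\mathcal S}\off(\mathcal Y)=\frac{(1+\tau)^2}{\tau^2}\,\E_{\mathcal S}\sum_{i,j\in\mathcal S,\ i\neq j}\Pi_{ij}^{\mathcal Y}+o_p(b).
\end{equation}

\textit{Step 2: their interaction is a sum of squares.} Put $\tilde A=\kappa I+A_{\mathcal Y}$. Suppose that two points with vectors $\xi_1,\xi_2$ are added to $\mathcal Y$, and let $a_{ij}=\xi_i'\tilde A^{-1}\xi_j$. By the Woodbury formula, their off-diagonal entry is
\[
\frac{a_{12}}{(1+a_{11})(1+a_{22})-a_{12}^2}=\sum_{j\geq0}\Big\langle\frac{(\tilde A^{-1/2}\xi_1)^{\otimes(2j+1)}}{(1+a_{11})^{j+1}},\frac{(\tilde A^{-1/2}\xi_2)^{\otimes(2j+1)}}{(1+a_{22})^{j+1}}\Big\rangle.
\]
The partial sums are bounded by one in absolute value. On integrating with respect to $\nu\otimes\nu$, every term becomes a squared norm. Keep only $j=0$. By Mecke's formula, the main term in (\ref{rep}) is at least
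\[
\E_{\mathcal S}\,\gamma'\tilde A^{-1}\gamma,\qquad\gamma=\int\frac{\xi}{1+\xi'\tilde A^{-1}\xi}\,d\nu.
\]
Let $q=v_q'z_L$ be the polynomial of Lemma \ref{l:poly}(ii). For every real $t$,
\begin{equation}\label{dual}
\gamma'\tilde A^{-1}\gamma\geq2t\,\gamma'v_q-t^2v_q'\tilde Av_q.
\end{equation}
Here
\[
\E_{\mathcal S}v_q'\tilde Av_q=\kappa n\int_{\mathcal J_L}q^2d\mu+\sum_{i\in\mathcal P\cup\mathcal C}\epsilon_i^2q(s_i)^2+\tau n\int_{\mathcal E}q^2d\mu.
\]
The sum over $\mathcal P$ is $n\int_{\mathcal E}q^2d\mu+O_p(\sqrt b)$. The sum over $\mathcal C$ is at most $C(j_n\sum_{\mathcal I}\epsilon_i^4)^{1/2}=o_p(b)$. So, with probability tending to one,
\begin{equation}\label{C0}
\E_{\mathcal S}v_q'\tilde Av_q\leq C_0b,
\end{equation}
where $C_0$ depends on $L_0$ but not on $L$ or $\tau$.

Since $\E\epsilon_i=0$, Mecke's formula also gives
\[
\E_{\mathcal S}\gamma'v_q=-\tau^{-1}\E_{\mathcal S}\sum_{i\in\mathcal S}\epsilon_iq(s_i)\Pi_{ii}^{\mathcal Y}.
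\]
By (M) and H\"older's inequality, adding $j$ points to those outside $\mathcal S$ changes the right side by $O(b^{1/4}j^{3/4})$. Removing $\mathcal C$ therefore changes it by $o(b)$. By (F5), the resulting function of $\mathcal P$ has variance $O(b^{3/2})$. Hence $\E_{\mathcal S}\gamma'v_q=\Gamma+o_p(b)$, where
\begin{gather*}
\Gamma=\E\,n\int_{\mathcal E}q(s)\,g\{a(s)\}\,\mu(ds),\qquad g(a)=\E\frac{\epsilon_1}{1+a\epsilon_1^2},\\
a(s)=z_L(s)'(\kappa I+A_{\mathcal P\cup\mathcal S})^{-1}z_L(s).
\end{gather*}

\textit{Step 3: skewness makes $\Gamma$ large.} Constants in this step are free of $L_0$, $L$ and $\tau$, and $\Pi=\Pi^{\mathcal P\cup\mathcal S}$. Expanding $g$ for $a\leq1$, and using its boundedness for $a>1$,
\begin{equation}\label{gexp}
|g(a)+\bar a\,\E\epsilon_1^3|\leq C\bar a^2.
\end{equation}
Change from the basis $z_L$ to the basis $z_1$. The penalty $\kappa I$ becomes $\kappa\Sigma_L$, with $\Sigma_L=n\int_{\mathcal J_L}z_1z_1'd\mu$. Let $A^0$ be $\Sigma_L$ plus the sum of $\epsilon_i^2z_1(s_i)z_1(s_i)'$ over the points of $\mathcal P$ with $s_i\in\mathcal J_1$ and $K_1(s_i)\leq1$. As in (\ref{A0}), $\E\|A^0-I\|_F^2\leq C\Delta_1$. Mecke's formula and Lemmas \ref{l:upper} and \ref{l:gram} give
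\begin{equation}\label{a2}
\E\,n\int_{\mathcal E}\bar a^2d\mu\leq C\,\E\sum_i\Pi_{ii}^2\leq C(N_1+\Delta_1)\leq Cb.
\end{equation}

Next let $\mathcal W=\{s:2\leq u(s)\leq L_0\}$, and consider $\E\sum_{s_i\in\mathcal W}\Pi_{ii}$. By Mecke's formula it is at most $2\E\,n\int_{\mathcal W}\bar a\,d\mu$. Lowering $\kappa$ to one raises it by $o(b)$, by Lemma \ref{l:plunge}. Deleting the points outside $\mathcal J_1$ then raises it by at most $2N_1$, by (M). After these two changes the matrix $A^1$ being inverted has $\E A^1\leq2I$ in the basis $z_1$. For each $s$, the Cauchy--Schwarz and Markov inequalities give
\[
z_1'(A^1)^{-1}z_1\geq K_1^2/(z_1'A^1z_1)\geq K_1/4
\]
with probability at least $1/2$. By Mecke's formula, Lemma \ref{l:poly}(i) and (\ref{scal}), the modified sum has mean at least $cb\int_2^{L_0}u^{-1/2}du$. Thus, for large $n$,
\begin{equation}\label{a1}
\E\,n\int_{\mathcal W}\bar a\,d\mu\geq(c\sqrt{L_0}-C)b.
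\end{equation}
Combining (\ref{gexp})--(\ref{a1}) with Lemma \ref{l:poly}(ii) yields $|\Gamma|\geq(c|\E\epsilon_1^3|\sqrt{L_0}-C)b$.

Fix $L_0$ so that $|\Gamma|\geq b$ for large $n$, and take $t=\operatorname{sign}(\Gamma)/C_0$ in (\ref{dual}). By (\ref{ghost})--(\ref{C0}),
\[
\off(\mathcal I)\geq b/C_0-\tau N_L-o_p(b).
\]
Given $L>L_0+1$, choose $\tau$ so that $\tau N_L\leq b/(4C_0)$ for large $n$. The claim holds with $c_0=1/(2C_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Fix a large $L$ and let $J=\{j:s_j\in\mathcal J_L\}$. With probability tending to one, every other observation belongs to $\mathcal I$. Let $Z_J$ have rows $z_L(s_j)'$, $j\in J$, and put
\[
\Sigma=Z_J'Z_J,\qquad S_J=Z_J'\epsilon_J,\qquad\Xi=Z_J'\diag(\epsilon_j^2-1)Z_J.
\]
Let $\Sigma^\flat$ be the positive part of $I/2-\Sigma$. Its rank is $r(\Sigma)$, which has mean at most $C\Delta_L$ by Lemma \ref{l:gram} and (\ref{A0}). Define
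\[
M=(\Sigma+\Sigma^\flat+A_{\mathcal I})^{-1}\leq(I/2+A_{\mathcal I})^{-1},\qquad H=Z_JMZ_J'.
\]
Then $0\leq H\leq I$ and $H_{jj}\leq\min\{1,2K_L(s_j)\}$, so $\E B_H\leq4\Delta_L$. Also
\begin{equation}\label{trH}
\tr H=p+2-\tr(M\Sigma^\flat)-\tr(MA_{\mathcal I})\geq p-r(\Sigma)-\df_{1/2}(\mathcal I).
\end{equation}

Restrict (\ref{var}) to polynomials $v'z_L(s_i)$, and subtract $v'\Sigma^\flat v\geq0$. For every $v$ this gives
\[
T(\epsilon)\geq2(S_J+S_{\mathcal I})'v-v'(M^{-1}+\Xi)v.
\]
Take $v=v_1+v_2$, with $v_1=MS_J$ and $v_2=(\kappa I+A_{\mathcal I})^{-1}S_{\mathcal I}$. The right side equals
\begin{equation}\label{four}
\{S_J'MS_J-v_1'\Xi v_1\}+\{2S_{\mathcal I}'v_2-v_2'(M^{-1}+\Xi)v_2\}+2S_{\mathcal I}'MS_J-2v_1'\Xi v_2.
\end{equation}
We treat the four terms in turn.

Given $x$ and $\mathcal I$, the errors $\epsilon_J$ are i.i.d.\ and $H$ is fixed. By Lemma \ref{l:quad}, the first term is $\tr H+Q_H$ plus a remainder with absolute mean at most $C(1+\Delta_L)$.

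Taking traces shows that $\|\Sigma\|+\|\Xi\|=O_p(p)$. Hence $M^{-1}+\Xi\leq\kappa I+A_{\mathcal I}$ with probability tending to one. The second term is then at least $\df_\kappa(\mathcal I)+\off(\mathcal I)$.

The third term has conditional mean zero and conditional variance $4S_{\mathcal I}'M\Sigma MS_{\mathcal I}\leq4S_{\mathcal I}'MS_{\mathcal I}\leq4|\mathcal I|$. It is therefore $O_p(\sqrt b)$.

The fourth term is $o_p(1)$, because $\|v_1\|=O_p(\sqrt p)$ and $\kappa\|v_2\|^2\leq|\mathcal I|$.

Now use (\ref{trH}), Lemma \ref{l:plunge} and Theorem \ref{t:edge} in (\ref{four}). By Theorem \ref{t:gen} and Lemma \ref{l:B}, $T(\hat\epsilon)=T(\epsilon)+o_p(b)$. Thus
\[
T(\hat\epsilon)\geq p+Q_H+c_0b-\mathcal R_L-o_p(b),\qquad\E|\mathcal R_L|\leq C(1+\Delta_L),
\]
where $c_0$ and $C$ are free of $L$. The matrix $H$ has rank at most $p+2$, eigenvalues in $[0,1]$ and trace $p-o_p(p)$, while $B_H=o_p(p)$. So $\sum_{i\neq j}H_{ij}^2=p+o_p(p)$, and (F1) gives $Q_H/\sqrt{2p}\overset d\to N(0,1)$ for each $L$. Let $L\to\infty$ slowly enough that these statements continue to hold. By Lemma \ref{l:upper}(i) we may also arrange that $\mathcal R_L=o_p(b)$. The theorem follows with $\zeta_n=Q_H/\sqrt{2p}$ and $c=c_0/2$.
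\end{proof}

\begin{proof}[Proof of Corollary \ref{c:iff}]
Sufficiency is Theorem \ref{t:valid}. If (\ref{sub}) fails, then (\ref{super}) holds along a subsequence, on which $b/\sqrt p$ is bounded away from zero. By Theorem \ref{t:lower}, the rejection probability has lower limit greater than $\alpha$ along it. If $b/\sqrt p\to\infty$, then Theorem \ref{t:lower} bounds $\mathcal T$ from below, and Theorem \ref{t:gen} with Lemma \ref{l:B} bounds it from above, at the same order.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Altonji, J. G. and L. M. Segal (1996). Small-sample bias in GMM estimation of covariance structures. \textit{Journal of Business \& Economic Statistics} 14, 353--366.
\item Arratia, R., L. Goldstein, and L. Gordon (1989). Two moments suffice for Poisson approximations: The Chen--Stein method. \textit{Annals of Probability} 17, 9--25.
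\item Beckermann, B. and A. Townsend (2017). On the singular values of matrices with displacement structure. \textit{SIAM Journal on Matrix Analysis and Applications} 38, 1227--1248.
\item Boot, T. and J. W. Ligtenberg (2025). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.
\item Chao, J. C., J. A. Hausman, W. K. Newey, N. R. Swanson, and T. Woutersen (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. \textit{Journal of Econometrics} 178, 15--21.
\item Cohen, A., M. A. Davenport, and D. Leviatan (2013). On the stability and accuracy of least squares approximations. \textit{Foundations of Computational Mathematics} 13, 819--834.
\item Comola, M., C. Comunello, and A. Gupta (2026). A nonparametric test for cross-unit spillovers. arXiv:2608.00136.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \textit{Probability Theory and Related Fields} 75, 261--277.
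\item de Jong, R. M. and H. J. Bierens (1994). On the limit behavior of a chi-square type test if the number of conditional moments tested approaches infinity. \textit{Econometric Theory} 10, 70--90.
\item DeVore, R. A. and G. G. Lorentz (1993). \textit{Constructive Approximation}. Springer.
\item Donald, S. G., G. W. Imbens, and W. K. Newey (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \textit{Journal of Econometrics} 117, 55--93.
\item Efron, B. (1969). Student's $t$-test under symmetry conditions. \textit{Journal of the American Statistical Association} 64, 1278--1302.
\item Gupta, A. (2018). Nonparametric specification testing via the trinity of tests. \textit{Journal of Econometrics} 203, 169--185.
\item Gupta, A., J. Lee, and F. Rossi (2024). Testing linearity of spatial interaction functions \`a la Ramsey. arXiv:2412.14778, revised 2026.
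\item Hong, Y. and H. White (1995). Consistent specification testing via nonparametric series regression. \textit{Econometrica} 63, 1133--1159.
\item Indritz, J. (1961). An inequality for Hermite polynomials. \textit{Proceedings of the American Mathematical Society} 12, 981--983.
\item Janson, S. (1997). \textit{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Korolev, I. (2026). A consistent heteroskedasticity-robust LM-type specification test for semiparametric models. \textit{Journal of Applied Econometrics} 41, 240--252.
\item Last, G. and M. Penrose (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press.
\item Nevai, P. (1979). \textit{Orthogonal Polynomials}. Memoirs of the American Mathematical Society, No.\ 213.
\item Pollack, R. and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. \textit{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I} 316, 573--577.
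\item Ramsey, J. B. (1969). Tests for specification errors in classical linear least squares regression analysis. \textit{Journal of the Royal Statistical Society, Series B} 31, 350--371.
\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \textit{Electronic Communications in Probability} 18, no.\ 82.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \textit{Transactions of the American Mathematical Society} 133, 167--178.
\item Xu, Z. and X. Zhang (2024). Stability of least squares approximation under random sampling. arXiv:2407.10221.
\end{list}

\end{document}
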